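# When Can a Neural Network Pursue AC Optimal Power Flow Solutions Exactly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies neural networks that run in closed loop with a power distribution system to solve an AC optimal power flow (OPF) problem. Existing guarantees for learned safe gradient flows are approximate: limits hold up to a tolerance, and the setpoints reach a neighborhood of an optimizer. We ask whether both errors can be removed, in continuous time with fixed loads and exact data. The answer depends on the activation function.

First, we give a two-bus feeder with a unique Karush–Kuhn–Tucker (KKT) point on which every feedforward network with ReLU, leaky ReLU, sigmoid, tanh, ELU, softplus or SiLU activations fails to make the optimizer attractive, for almost every load in an open set. This holds at any size, even if the network is given the loads and the exact Jacobian. The proof uses Ax's transcendence theorem.

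Second, we add the squared ReLU and supply all voltage phasors and admittances as inputs. For polynomial costs and device limits, an explicit output block then turns any trained network into a flow that stays exactly feasible from every feasible start. The block has linear size on radial feeders and polynomial size on meshed ones. Under generic regularity conditions, every feasible trajectory converges to a KKT point, and almost every one converges exponentially to a strict local minimizer.

Third, without regularity, linearly many internal states ensure that all limit points are Fritz John points. Achieving these guarantees on all meshed networks with polynomial size and no internal states would give polynomial-size real circuits for homogeneous linear feasibility.

## I. Introduction

This work concerns neural networks that steer distributed energy resources (DERs) toward solutions of the AC OPF problem. Ajeyemi, Chen, Colot, Cortés and Dall'Anese [1] proposed to learn a vector field instead of a solution. Their network imitates the safe gradient flow [2], [3] and runs in closed loop with the grid or with a power flow solver.

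Problem 1 of [1] asks for a network whose flow respects all limits at all times and converges to a local minimizer. The results of [1] answer an approximate version: an inflated feasible set is invariant, and trajectories that start near a minimizer approach a neighborhood of it. Both statements need a uniform bound on the training error. It was left open whether the residual errors come from the analysis, the training, or the architecture.

*Prior work.* Direct predictors of OPF solutions, such as [4], [5], seek feasibility through completion or correction steps. For parametric quadratic programs with fixed matrices, the solution map is piecewise affine and ReLU networks represent it exactly [6]; see [7] for recent size bounds with closed-loop guarantees. This argument does not extend to the AC equations. ReLU networks approximate products efficiently [8], and rectified power units compute them exactly [9]. Exact identities among sigmoidal networks have been studied in connection with identifiability [10]. We are not aware of an earlier result that rules out exact convergence for networks mixing piecewise linear and sigmoidal neurons.

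Feasible descent directions can be computed from linear systems instead of quadratic programs. Herskovits [11] did so in discrete time, and Karafyllis [12] gave explicit feasible descent flows under a linear independence condition. The latter is the closest precursor of our construction, and the field $b$ in Section III is a variant of it. Another recent continuous-time method for the AC OPF is [13]. Testing an untrusted action and falling back on a certified one is also an established idea [14], [15].

*Contributions.* We work in continuous time, with fixed loads and exact data.

*(c1)* We prove a rigidity theorem for a class of activations that includes all those named in [1]. If a feedforward network of this class vanishes on an algebraic manifold, then near almost every point it vanishes on the affine hull of that manifold. The main tool is Ax's theorem [16].

*(c2)* We deduce that no such network solves Problem 1 of [1], even on a regular two-bus feeder with full information. For almost every load in an open set, either the optimizer is not an equilibrium or it lies on an arc of spurious equilibria. No increase in size or training data removes this failure.

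*(c3)* We show that the squared ReLU removes the obstruction, given all phasors and admittances, and polynomial costs and DER limits. An explicit block, of linear size on radial feeders, gives exact feasibility for every choice of trained weights. On generic instances, it also gives exponential convergence to a strict local minimizer from almost every feasible start. No bound on the training error is needed.

*(c4)* In the same setting we treat degenerate instances. Convergence to the set of Fritz John points is possible with internal states at the same order of size, or without them at exponential size. A polynomial-size solution without internal states, for all meshed networks, would settle a nonuniform, homogeneous form of Smale's ninth problem [17].

Section II states the problem, Section III gives the construction, and Section IV describes the two-bus feeder. Section V states the results and Section VI concludes. Proofs are in the appendix.

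*Notation.* We identify $\mathbb C$ with $\mathbb R^2$. The symbol $z^*$ denotes a complex conjugate, and $u^\star$ denotes an optimizer or KKT point. We write $t_+=\max\{t,0\}$. Vector inequalities and positive parts are entrywise. "Almost every" refers to Lebesgue measure.

## II. Problem Formulation and Proposed Model

Consider a network with a substation held at $v_0=1$, $N$ further buses, and $G$ DERs with setpoints $u\in\mathbb R^{2G}$. The voltage phasors satisfy

$$Bu-s_l=\operatorname{diag}(v)\,(\bar y+Yv)^*. \tag{1}$$

Here $B$ assigns DERs to buses, $s_l$ is the load, and $\bar y,Y$ are admittances. Let $M$ be the real Jacobian of the right-hand side with respect to $v$. Let $\mathcal C$ be the compact set defined by the DER limits.

**Assumption 1** (*Regular power flow*). On an open set $\mathcal U\supset\mathcal C$, equation (1) has a continuous solution $v(u)$ at which $M$ is nonsingular. □

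By the implicit function theorem, $v(u)$ is real analytic.

### A. AC OPF Formulation

The problem is

$$\min_u\ \phi(u):=\hat\phi(u,v(u))\quad\text{s.t.}\quad g(u):=\hat g(u,v(u))\le0. \tag{2}$$

The $m$ entries of $\hat g$ are the DER limits, the functions $|v_j|^2-\overline V^2$ and $\underline V^2-|v_j|^2$ at monitored buses, and the functions $|i_j|^2-\overline I^2$ on monitored lines. The feasible set $\mathcal S\subseteq\mathcal C$ is compact.

**Assumption 2** (*Polynomial data*). Each DER has a bounded number of polynomial constraints of bounded degree. The cost $\hat\phi$ is a sum of polynomials of bounded degree, one in the setpoint of each DER and one in the voltage of each bus. □

The vector $\theta$ collects the limits, polynomial coefficients and admittances. We write $c=\nabla\phi$, $J=\partial g/\partial u$, $h=-g$ and $H=\operatorname{diag}(h)$.

A feasible point is a *Fritz John point* if some convex combination of $c$ and the active constraint gradients is zero. Under the Mangasarian–Fromovitz condition, these are exactly the KKT points. The linear independence constraint qualification (LICQ) holds at a point if the active gradients are independent.

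A KKT point is *nondegenerate* if LICQ holds, all active multipliers are positive, and the reduced Hessian is nonsingular. The reduced Hessian is the Hessian form of the Lagrangian on the tangent space of the active constraints.

### B. Neural Flows

A *feedforward network* is a finite sequence of neurons. Each neuron applies an activation to an affine combination of the inputs and earlier neurons, and the outputs are further affine combinations. Weights are arbitrary reals. The *size* is the number of neurons and nonzero weights.

We call a continuous activation $\sigma$ *exp-rational* if finitely many breakpoints divide $\mathbb R$ into open intervals, on each of which

$$\sigma(t)=R_1(e^t)+t\,R_2(e^t)+\log R_3(e^t). \tag{3}$$

Here the $R_i$ are real rational functions without poles on the relevant range, and $R_3>0$ there. The class includes ReLU, leaky ReLU, hard tanh, sigmoid, tanh, ELU, softplus, SiLU and Mish. An *exp-rational network* may mix such activations freely.

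A *ReLU–square network* uses the activations $t_+$ and $(t_+)^2$. It computes minima, maxima and products exactly, since $4ab=(a+b)^2-(a-b)^2$.

For $\beta>0$ and $\tau\ge0$, let

$$F_\tau:=\arg\min_z\{\|z+c\|^2:\ Jz\le\beta(h-\tau\mathbf 1)\}. \tag{4}$$

Then $F_0$ is the safe gradient flow for (2), and $F_\tau$ is its version with tightened limits. A neural flow has the form $\dot u=\eta\mathcal F$, where $\eta>0$ and $\mathcal F$ is a network evaluated at the current operating point. The requirement of [1, Problem 1], read without tolerances, is the following.

**Problem 1.** Find a network whose flow, from a feasible start, (a) converges to a local minimizer of (2) and (b) remains in $\mathcal S$ at all times. The same network must serve a range of loads. □

## III. Exact Neural Network-based OPF Pursuit

Let $y$ be the output of any trained network, for example that of [1]. We only require $y$ to be a locally Lipschitz function of $u$ in closed loop. We append a block with inputs $(u,v,\theta,y)$.

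### A. Algorithmic Design

Set $Q:=JJ^\top+H$. Where $Q$ is invertible, define

$$\lambda:=-Q^{-1}Jc,\qquad r:=c+J^\top\lambda,\qquad e:=(-\lambda-h)_+,\qquad b:=-r-J^\top Q^{-1}e. \tag{5}$$

The vector $\lambda$ estimates the multipliers. The term $-r$ descends along the active constraints, and the second term in $b$ releases those with negative estimates.

The block does not divide. It clears denominators, which changes the speed along $b$ but not the direction. Put

$$d_1:=\det M,\qquad d_2:=d_1^2\det Q,\qquad \Delta:=(d_1d_2)^2 .$$

We read $\Delta^5b$ as zero where $\Delta=0$.

The learned direction is tested through the margin

$$\rho(y):=\min\Big\{-d_1^2c^\top y,\ \min_j\max\{h_j,\,-d_1^2\nabla g_j^\top y\}\Big\}. \tag{6}$$

At a feasible point, $\rho(y)>0$ exactly when $y$ strictly decreases the cost and every active constraint. By Gordan's theorem, such a $y$ exists if and only if the point is not a Fritz John point.

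With a gain $\kappa>0$, the proposed flow is

$$\dot u=\eta\mathcal F,\qquad \mathcal F:=\gamma\,y+(1-\gamma)\,\Delta^5b,\qquad \gamma:=\min\{1,(\kappa\rho(y)-1)_+\}. \tag{7}$$

### B. An Implementation with Internal States

The term $\Delta^5b$ vanishes at feasible points where LICQ fails. To move through such points whatever the trained weights are, we add a state $\mu\in[0,1]^{m+1}$. It solves a direction-finding problem in the spirit of Topkis and Veinott [18], by projected dynamics as in [19].

Let $A$ have rows $a_0^\top=d_1^2c^\top$ and $a_j^\top=d_1^2\nabla g_j^\top$. Set $h_0=0$ and

$$E_u(\mu):=\tfrac12\|A^\top\mu\|^2+\tfrac12\sum_{j=0}^m h_j\mu_j^2+\tfrac12(1-\mathbf 1^\top\mu)^2,\qquad \hat y:=-A^\top\mu .$$

With $\Pi$ denoting entrywise clipping to $[0,1]$, the extended flow is

$$\dot u=\eta\big(\mathcal F+(\rho(\hat y)_+)^2\,\hat y\big),\qquad \dot\mu=\Pi\big(\mu-\nabla E_u(\mu)\big)-\mu. \tag{8}$$

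## IV. A Two-Bus Distribution Feeder

One DER and one load are connected to the substation through the impedance $z=0.1+0.05\mathrm j$. Take

$$\mathcal C=[0,0.9]\times[-0.4,0.4],\qquad \phi(u)=(1-p)^2+q^2,\qquad \overline V=1.05,\qquad |s_l|<0.01 .$$

The cost has the form used in the experiments of [1]. The other network limits are loose enough never to bind. Define $o:=\overline V^2/z^*=8.82+4.41\mathrm j$ and $\varrho:=\overline V/|z|=\sqrt{88.2}$.

**Lemma IV.1** (*Regularity of the feeder*). For each such load, Assumption 1 holds and $\mathcal S=\{u\in\mathcal C:|u-s_l-o|\ge\varrho\}$. LICQ holds on all of $\mathcal S$. The only KKT point is the nondegenerate global minimizer

$$u^\star=s_l+o+\varrho\,n,\qquad n:=\frac{1-s_l-o}{|1-s_l-o|}. \tag{9}$$

It lies in the interior of $\mathcal C$, and its voltage is $v^\star=-\varrho z^*n$. □

At zero load, $u^\star\approx(0.64,-0.20)$. The inverter curtails active power and absorbs reactive power to hold the voltage at its upper limit.

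## V. Theoretical Analysis

We begin with a property of networks that does not involve power flow.

**Theorem V.1** (*Rigidity*). Let $\Omega\subset\mathbb R^d$ be an open ball, and let $f$ be a real analytic, semialgebraic map on $\Omega$. Let $X$ be its graph and $\mathbb A$ the affine hull of $X$. Let $\mathcal N$ be an exp-rational feedforward network. For almost every $t\in\Omega$, if $\mathcal N$ vanishes at $x=(t,f(t))$, then it vanishes on a neighborhood of $x$ in $\mathbb A$. △

For example, a planar network of this class that vanishes on an arc of a circle also vanishes on an open set.

**Theorem V.2** (*Impossibility of exact pursuit*). Consider the feeder of Section IV. Let $\Xi$ be any continuous semialgebraic map of the voltage phasor, and let $\mathcal N$ be any exp-rational feedforward network. For almost every load, the flow

$$\dot u=\eta\,\mathcal N\big(s_l,u,\Xi(v)\big)$$

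has one of two properties:

(i) $u^\star$ is not an equilibrium, so no trajectory converges to it;

(ii) $u^\star$ lies on an arc of feasible equilibria, none of whose other points is a KKT point. △

The features $\Xi(v)$ may include voltage and current magnitudes, phasors, power flows and exact voltage sensitivities. Since the theorem concerns zeros of the vector field, it also applies to forward Euler implementations with a fixed step. It does not cover GELU or controllers with internal states.

We now turn to the construction, under Assumptions 1 and 2.

**Lemma V.3** (*Size*). The right-hand sides of (7) and (8) are computed exactly from $(u,v,\theta,y,\mu)$ by ReLU–square networks. Their size is $O(N+G)$ on radial feeders and $O((N+G)^4)$ in general. Their weights do not depend on the loads or on $\theta$. □

**Theorem V.4** (*Exact pursuit*). For every trained network and every $\kappa>0$, the flow (7) has the following properties.

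(i) The set $\mathcal S$ is forward invariant, and the cost is nonincreasing along trajectories in $\mathcal S$.

(ii) If LICQ holds at a limit point of such a trajectory, that point is a KKT point.

(iii) Every nondegenerate local minimizer is an exponentially stable equilibrium.

(iv) Suppose that all KKT points are nondegenerate, and that at each point of $\mathcal S$ either LICQ holds or $\gamma>0$. Then every trajectory in $\mathcal S$ converges to a KKT point. For almost every initial point in $\mathcal S$, it converges exponentially to a strict local minimizer. △

In particular, (7) solves Problem 1 on the feeder of Section IV, for every load and every feasible start. The next result gives two ways to meet the hypotheses of (iv).

**Proposition V.5** (*Genericity and the role of training*).

(i) Replace $g$ by $g-\alpha$ and $\phi$ by $\phi-w^\top u$. For almost every $(\alpha,w)$, LICQ holds at all feasible points in $\mathcal U$, and all KKT points in $\mathcal U$ are nondegenerate.

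(ii) Let $\mathcal X$ be a compact set of feasible operating points $(u,v,\theta)$ with $M$ nonsingular, containing no Fritz John point. There are $\tau,\epsilon,\kappa>0$ such that $F_\tau$ is defined and continuous on $\mathcal X$, and $\|y-F_\tau\|\le\epsilon$ implies $\gamma=1$ there. △

Part (i) is a classical argument [20]. By part (ii), the block returns an accurately trained network unchanged on $\mathcal X$. If LICQ holds at all Fritz John points, then $\mathcal X$ can be chosen to contain every point of $\mathcal S$ where LICQ fails. Accurate training then supplies the second hypothesis of (iv).

For arbitrary instances, call a flow *universally exact* if it satisfies Theorem V.4(i) and every limit point of the setpoints along a feasible trajectory is a Fritz John point. This must hold for all $s_l$ and $\theta$ satisfying Assumption 1, on a given graph with given DER locations and monitored sets.

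**Theorem V.6** (*Degenerate instances*).

(i) The flow (8) is universally exact. Near each nondegenerate local minimizer, its setpoints converge exponentially to that minimizer.

(ii) There is a universally exact feedforward ReLU–square network with inputs $(u,v,\theta)$ and size $2^m\operatorname{poly}(N+G)$.

(iii) Suppose that networks as in (ii) exist with polynomial size for all graphs, DER locations and monitored sets. Then polynomial-size circuits with real arithmetic and sign tests decide whether the origin lies in the convex hull of given real vectors. △

**Remark V.7** (*Learning flows and learning solutions*). On the two-bus feeder, neither network class can output $u^\star$ from $s_l$ on a set of loads of positive measure. For an exp-rational predictor $\mathcal N$, apply Theorem V.2 to $\dot u=\mathcal N(s_l)-u$. A ReLU–square predictor is piecewise polynomial. By (9), the vector $n$ would agree with a polynomial on a set of positive measure. That polynomial would have norm one everywhere and so be constant, whereas $n$ is constant only along lines. Among these four designs, only the flow with squares can be exact. □

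**Remark V.8** (*Measurements*). The block reads all phasors. They are available in the offline implementation of [1], but online they require more sensing than [1] uses. Voltage magnitudes alone cannot suffice for any static feedback. On the two-bus feeder, $u^\star$ fills an open set as the load varies, always with $|v|=\overline V$. A map of $(u,|v|)$ that vanishes at all these optimizers therefore has arcs of spurious equilibria. □

**Remark V.9** (*Scaling*). The factor $\Delta^5$ can be very large or very small. For an integer $L\ge1$, let

$$\psi(t)=2^{-L}+\sum_{k=-L-1}^{L}2^k(1-2^kt)_+ .$$

Then $\psi>0$, and $2/9\le t\psi(t)\le3$ for $2^{-L}\le t\le2^L$. Multiplying $\Delta^5b$ by $\psi(\Delta^5)$ restores the speed of $b$ up to a constant factor on this range, using $O(L)$ extra neurons. It preserves Theorem V.4, because it changes neither the signs used in the proof nor the orbits near KKT points. □

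## VI. Conclusions

Exact convergence of a learned AC OPF flow depends on the activation functions. Feedforward exp-rational networks fail on a regular two-bus feeder, at any size. With squared ReLUs, full phasor information and polynomial data, a block of linear size on radial feeders gives exact feasibility for all trained weights. On generic instances it also gives exact convergence.

The guarantees concern local optimality and assume continuous time, fixed loads, exact admittances and exact arithmetic. The constant in the linear size bound is large, and we report no simulations. Sampled-data versions remain open, as does the size of universally exact feedforward networks on radial feeders.

## Appendix

### A. Proof of Theorem V.1

We use Ax's theorem [16] in the following form. If analytic germs $y_1,\dots,y_k$ in the variables $t_1,\dots,t_d$ are linearly independent over $\mathbb Q$ modulo constants, then

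$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})\ \ge\ k+\operatorname{rank}(\partial y_i/\partial t_j). \tag{10}$$

We also use two standard facts about finitely generated integral domains over $\mathbb C$. Their tensor product is a domain whose transcendence degree is the sum of the two degrees. A quotient by a nonzero prime ideal has strictly smaller transcendence degree.

*Step 1: Choice of the point.* Regard the neurons as functions of $t$ and process them in order. Suppose that the next preactivation is analytic on an open set of full measure. On each component of that set, it is either constant or takes breakpoint values only on a relatively closed null set. Remove these null sets. The neuron is analytic on what remains.

After the last neuron, remove the zeros of each output from every component on which that output is not identically zero. The remaining set has full measure. Fix $t$ in it, and let $x=(t,f(t))$. Then:

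- each preactivation is either constant on $X$ near $x$ or is not at a breakpoint at $x$;
- each output that vanishes at $x$ vanishes on $X$ near $x$.

*Step 2: An injectivity statement.* We work with complex-valued analytic germs at $x$ on $\mathbb A$. For a $\mathbb C$-algebra $\mathcal R$ of such germs, let $\mathcal M(\mathcal R)$ consist of the finite sums $\sum_\nu a_\nu r_\nu$ with $a_\nu$ affine and $r_\nu\in\mathcal R$. Call $(\mathcal R;y_1,\dots,y_k)$ *admissible* if:

(A1) $\mathcal R$ is finitely generated and $\operatorname{trdeg}_{\mathbb C}\mathcal R\le k$;

(A2) each $y_i$ is real-valued, lies in $\mathcal M(\mathcal R)$, and has $e^{y_i}\in\mathcal R$;

(A3) the restrictions $y_i|_X$ are linearly independent over $\mathbb Q$ modulo constants, and $y_i=t_i$ for $i\le d$.

We claim that, for an admissible system, restriction to $X$ is injective on $\mathcal M(\mathcal R)$.

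Let $\mathcal O$ be the algebra generated by the restrictions of affine functions to $X$. Since $f$ is analytic and semialgebraic, $\mathcal O$ is a finitely generated domain of transcendence degree $d$. Thus $\mathcal O\otimes_{\mathbb C}\mathcal R$ is a domain of transcendence degree at most $d+k$.

Consider the homomorphism $a\otimes r\mapsto a\cdot r|_X$ into the analytic germs on $X$. Its image is a domain that contains all $y_i|_X$ and $e^{y_i}|_X$. By (A3) and (10), the image has transcendence degree at least $d+k$. The homomorphism is therefore injective.

Choose a basis $(a_\nu)$ of the affine functions on $\mathbb A$. Their germs on $X$ are linearly independent, because $X$ is connected and analytic with affine hull $\mathbb A$. If $\sum a_\nu r_\nu$ vanishes on $X$, then $\sum a_\nu|_X\otimes r_\nu=0$, so every $r_\nu=0$. This proves the claim.

*Step 3: Induction over the neurons.* Start from the admissible system $(\mathbb C[e^{t_1},\dots,e^{t_d}];t_1,\dots,t_d)$. We enlarge it so that the germ of every neuron on $\mathbb A$ belongs to $\mathcal M(\mathcal R)$.

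Let $y\in\mathcal M(\mathcal R)$ be the next preactivation. If $y|_X$ is constant, the claim makes $y$ constant on $\mathbb A$ near $x$, so $\sigma(y)$ is constant. Otherwise, Step 1 shows that a single formula (3) holds near $x$. We treat its terms in turn.

First adjoin $e^y$ to $\mathcal R$. If $y|_X$ is independent of the $y_i|_X$ over $\mathbb Q$ modulo constants, append $y$ to the list. Otherwise, $ny-\sum n_iy_i$ is constant on $X$ for some integers $n>0$ and $n_i$. By the claim it is constant on $\mathbb A$. Hence $e^y$ is algebraic over the old $\mathcal R$, and the transcendence degree has not increased. In both cases the system remains admissible.

Next adjoin the germs $R_i(e^y)$. They lie in the fraction field, so admissibility is preserved. Now $R_1(e^y)+yR_2(e^y)\in\mathcal M(\mathcal R)$.

Finally let $w=R_3(e^y)$ and $\ell=\log w$. If $\ell|_X$ is independent of the current list over $\mathbb Q$ modulo constants, adjoin $\ell$ to $\mathcal R$ and append it to the list. This is admissible because $e^\ell=w\in\mathcal R$. Otherwise, $n\ell-\sum n_iy_i=C$ on $X$ for some integers $n>0$, $n_i$ and a constant $C$. The element

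$$w^n\prod_{n_i<0}e^{-n_iy_i}-e^C\prod_{n_i>0}e^{n_iy_i}$$

of $\mathcal R$ then vanishes on $X$, and hence on $\mathbb A$. Taking logarithms gives $n\ell=C+\sum n_iy_i$ on $\mathbb A$. In both cases $\ell\in\mathcal M(\mathcal R)$, which completes the induction.

All outputs therefore lie in $\mathcal M(\mathcal R)$. If they vanish at $x$, they vanish on $X$ near $x$ by Step 1, and on $\mathbb A$ near $x$ by Step 2. △

### B. Proofs of Lemma IV.1 and Theorem V.2

*Lemma IV.1.* With $s=u-s_l$, equation (1) reads $v=|v|^2-z^*s$. Thus $\nu=|v|^2$ is a root of

$$\chi(\nu)=|\nu-z^*s|^2-\nu=\nu^2-(1+2\operatorname{Re}(z^*s))\nu+|zs|^2 .$$

Near $\mathcal C$ we have $|zs|<0.12$. There are therefore two distinct real roots $0\le\nu_-<\nu_+$, with $\nu_-\le|zs|$. The solution $v=\nu_+-z^*s$ is a smooth right inverse of the power flow map, which gives Assumption 1. Moreover,

$$(\overline V^2-\nu_-)(\overline V^2-\nu_+)=\chi(\overline V^2)=|z|^2\big(|s-o|^2-\varrho^2\big).$$

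Up to a positive smooth factor, the voltage constraint is thus $\varrho^2-|u-a|^2\le0$, where $a=s_l+o$.

The circle $|u-a|=\varrho$ meets $\partial\mathcal C$ only on the two horizontal sides, near $p=0.33$ and $p=0.75$, and it does so transversally. Hence LICQ holds on $\mathcal S$. The point $1$ lies inside the circle, so (9) is the nearest point on or outside it. This point is within $0.03$ of $(0.64,-0.20)$ and so is interior to $\mathcal C$. Its voltage is $\overline V^2-z^*(o+\varrho n)=-\varrho z^*n$.

Let $u$ be any KKT point, with voltage multiplier $\omega\ge0$. It is stationary over $\mathcal C$ for $|u-1|^2-\omega|u-a|^2$. Testing the direction toward $0\in\mathcal C$ gives

$$\omega\langle a-u,u\rangle\le\langle1-u,u\rangle\le\tfrac14 .$$

If $\omega>0$, then $2\langle a-u,u\rangle=|a|^2-\varrho^2-|u|^2>7$. Hence $\omega<1$ in all cases, and the Lagrangian is strongly convex. It follows that $u$ is the unique global minimizer and that its reduced Hessian is positive definite. Its multiplier is positive because $\nabla\phi(u^\star)\ne0$. △

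*Theorem V.2.* On the circle $|v|=\overline V$, the semialgebraic map $\Xi$ is analytic except at finitely many points. The loads whose $v^\star$ is one of these points lie on finitely many lines. Cover the other loads by countably many discs $\Omega$ that avoid these lines. On each disc, apply Theorem V.1 to $f(s_l)=(u^\star,\Xi(v^\star))$.

For a setpoint $u$ and a unit vector $n$, define

$$\Psi(u,n):=\big(u-o-\varrho n,\ u,\ \Xi(-\varrho z^*n)\big)=(u,u,0)+\Psi(0,n).$$

This is the network input when the net injection is $o+\varrho n$. Put $\ell=\varrho-|1-s_l-o|$. The pair $(\ell,n)$ gives polar coordinates on $\Omega$, and (9) becomes $u^\star=1+\ell n$. The graph $X$ therefore consists of the points $\Psi(1+\ell n,n)$.

Varying $\ell$ shows that $(n,n,0)$ is a direction of $\mathbb A$. Two nonparallel choices of $n$ give every direction $(w,w,0)$. Hence $\mathbb A$ contains $\Psi(u,n)$ for every $u\in\mathbb R^2$ and every $n$ that occurs on $\Omega$.

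Fix a load outside the exceptional set of Theorem V.1, and suppose that $u^\star$ is an equilibrium. For unit vectors $n'$ near $n$, the setpoint $u'=s_l+o+\varrho n'$ is feasible for this same load. Its input $\Psi(u',n')$ lies in $\mathbb A$ and is close to $\Psi(u^\star,n)$. Thus $u'$ is an equilibrium, and Lemma IV.1 gives (ii).

If $u^\star$ is not an equilibrium, then (i) holds, because the limit of a convergent trajectory of a continuous field is an equilibrium. △

### C. Proof of Lemma V.3

*Step 1: Adjugates without division.* For a square matrix $K$ of order $T$,

$$\det K'=f_0\det K-f^\top\operatorname{adj}(K)w,\qquad K':=\begin{bmatrix}K&w\\f^\top&f_0\end{bmatrix}.$$

By [21], all first partial derivatives of a polynomial can be computed without division in a constant multiple of the number of operations needed for the polynomial. A circuit for $\det K'$ therefore gives $\det K$ and $\operatorname{adj}(K)w$ at the same order of cost. For general $K$, $O(T^4)$ additions and multiplications suffice [22].

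Suppose now that $K$ has blocks of size at most $k$, indexed by the vertices of a rooted tree, and that only equal or adjacent vertices are coupled. Then $O(T)$ operations suffice for fixed $k$. This is a standard dynamic program (compare [23]), which we spell out.

With anticommuting generators $\alpha_i,\beta_i$, the number $\det K'$ is the coefficient of $\prod_i\alpha_i\beta_i$ in

$$\prod_{i,j}(1+K'_{ij}\alpha_i\beta_j).$$

The factors commute. Assign each nontrivial factor to the deepest tree vertex that it involves, and assign the corner entry to the root.

The factors assigned to a subtree include all factors that contain a generator of that subtree. In their product we may therefore keep only the monomials containing all those generators, and factor these generators out. What remains involves only the parent block and the border.

At each vertex, multiply the reduced products of the children one at a time, then multiply by the vertex's own factors, and reduce. Each multiplication involves at most $4k+2$ generators and has bounded cost. There are $O(T)$ multiplications in total.

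*Step 2: The OPF matrices.* We have $J=\hat g_u+\hat g_vM^{-1}B$ and $c=\nabla_u\hat\phi+B^\top M^{-\top}\nabla_v\hat\phi$. Consider

$$K=\begin{bmatrix}M^\top&0&0&-\hat g_v^\top\\-B^\top&I&0&-\hat g_u^\top\\0&-B&M&0\\0&\hat g_u&\hat g_v&H\end{bmatrix}.$$

Eliminating the first three blocks gives the Schur complement $JJ^\top+H=Q$. Hence $\det K=d_2$, and the last diagonal block of $K^{-1}$ is $Q^{-1}$.

On a radial feeder, attach each DER as a leaf to its bus. Assign the variables and constraints of each bus or DER to its vertex, and assign each line constraint to its downstream bus. Both $M$ and $K$ then have the tree structure of Step 1, with bounded block size. Their entries can be computed in $O(N+G)$ operations.

*Step 3: Clearing denominators.* We have

$$d_1^2M^{-1}=d_1\operatorname{adj}M,\qquad \Delta K^{-1}=d_1^2d_2\operatorname{adj}K .$$

Within the stated size we can therefore compute $d_1^2c$ and multiply a vector by $d_1^2J$ or $d_1^2J^\top$. We can also compute $\Delta c$ and multiply by $\Delta J$, $\Delta J^\top$ or $\Delta Q^{-1}$. Since $\Delta\ge0$, we obtain successively

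$$\begin{aligned}
\Delta^3\lambda&=-(\Delta Q^{-1})(\Delta J)(\Delta c),\\
\Delta^4r&=\Delta^3(\Delta c)+(\Delta J^\top)(\Delta^3\lambda),\\
\Delta^3e&=(-\Delta^3\lambda-\Delta^3h)_+,\\
\Delta^5b&=-\Delta(\Delta^4r)-(\Delta J^\top)(\Delta Q^{-1})(\Delta^3e).
\end{aligned}$$

The right-hand sides are locally Lipschitz and vanish where $\Delta=0$. The same is true of $\Delta^4Q^{-1}e$. The remaining parts of (6)–(8) need a bounded number of the matrix–vector products above and $O(m+G)$ sums, products, minima and maxima. △

### D. Proof of Theorem V.4

The closed-loop field is locally Lipschitz on $\mathcal U$. From (5) and $JJ^\top=Q-H$,

$$Jr=-H\lambda,\qquad Jb=H(\lambda+Q^{-1}e)-e,\qquad c^\top b=-\|r\|^2-\lambda^\top H\lambda+\lambda^\top e. \tag{11}$$

If $e_j>0$, then $\lambda_j=-e_j-h_j$. On $\mathcal S$, where $Q$ is invertible, it follows that

$$c^\top b\le-\|r\|^2-\lambda^\top H\lambda-\|e\|^2. \tag{12}$$

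Also $w^\top Qw=\|J^\top w\|^2+\sum_jh_jw_j^2$. Thus, on $\mathcal S$, LICQ is equivalent to $\Delta>0$.

*(i)* Work in a compact neighborhood of $\mathcal S$ in $\mathcal U$. The vector $\Delta^5(\lambda+Q^{-1}e)$ is bounded there by Appendix C. Hence (11) gives $\nabla g_j^\top\Delta^5b\le C|g_j|$ for a constant $C$.

If $\nabla g_j^\top y>0$, then (6) gives $\rho(y)\le|g_j|$, so $\gamma\le\kappa|g_j|$. Combining the two estimates gives $\dot g_j\le C'|g_j|$. By Grönwall's inequality, $(g_j)_+$ stays zero if it starts at zero. Since $\mathcal S$ is compact, trajectories in it exist for all $t\ge0$.

Finally, $\gamma>0$ implies $c^\top y<0$. Together with (12), this gives $\dot\phi\le0$.

*(ii)* By LaSalle's principle, $c^\top\mathcal F=0$ at every limit point. Both of its terms are nonpositive, so $\gamma=0$ and $c^\top\Delta^5b=0$. Under LICQ, (12) gives $r=0$, $H\lambda=0$ and $e=0$. Thus $\lambda_j=0$ for inactive constraints and $\lambda_j\ge0$ for active ones. These are the KKT conditions.

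*(iii)* Let $u^\star$ be a KKT point satisfying LICQ, with multiplier $\lambda^\star$. Then $Q\lambda^\star=-Jc$, so $\lambda(u^\star)=\lambda^\star$ and $b(u^\star)=0$. Since $\rho(y)\le0$ at $u^\star$, we have $\gamma=0$ in a neighborhood.

Suppose that $u^\star$ is nondegenerate. Then $\lambda^\star+h(u^\star)>0$, so $e=0$ nearby. The flow near $u^\star$ is therefore the smooth system $\dot u=\eta\Delta^5b$, where

$$b=-Pc=-P\nabla\mathcal L+J^\top Q^{-1}H\lambda^\star,\qquad P:=I-J^\top Q^{-1}J,\qquad \mathcal L:=\phi+g^\top\lambda^\star .$$

Both $\nabla\mathcal L$ and $H\lambda^\star$ vanish at $u^\star$. The Jacobian of $b$ there is

$$D=-P\nabla^2\mathcal L-J^\top Q^{-1}\operatorname{diag}(\lambda^\star)J .$$

Let $\mathcal T$ be the tangent space of the active constraints. For active $j$, differentiating $\nabla g_j^\top b=h_j\lambda_j$ gives $\nabla g_j^\top D=-\lambda_j^\star\nabla g_j^\top$. Hence $\mathcal T$ is invariant under $D$, and the eigenvalues on the quotient space are the negative numbers $-\lambda_j^\star$.

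On $\mathcal T$ we have $D=-P\nabla^2\mathcal L$. The matrix $P$ is symmetric and satisfies $JP=HQ^{-1}J$, so its range lies in $\mathcal T$. With $\zeta=Q^{-1}Jw$,

$$w^\top Pw=\|Pw\|^2+\zeta^\top H\zeta\ge0 .$$

If $Pw=0$, then $w=J^\top\zeta$ and $H\zeta=0$, so $w\in\mathcal T^\perp$. Thus $P$ is zero on $\mathcal T^\perp$ and positive definite on $\mathcal T$.

By Sylvester's law of inertia, the eigenvalues of $D|_{\mathcal T}$ are real, with signs opposite to those of the reduced Hessian. So $u^\star$ is a hyperbolic equilibrium. If the reduced Hessian is positive definite, $u^\star$ is a strict local minimizer and is exponentially stable. Otherwise it is not a local minimizer, and its local stable manifold has positive codimension.

*(iv)* At a limit point $\gamma=0$, so LICQ holds by hypothesis and the point is a KKT point. The KKT points are isolated, since they are hyperbolic equilibria. A limit set is connected, so it is a single point.

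A trajectory that converges to a non-minimizing KKT point lies in its local stable manifold at some integer time. That manifold is a null set, and backward flow maps are locally Lipschitz, so the corresponding initial points form a null set. There are countably many KKT points and integer times. Every other trajectory in $\mathcal S$ converges to a strict local minimizer, and does so exponentially by (iii). △

### E. Proof of Proposition V.5

*(i)* For each index set $I$, apply Sard's theorem to the maps

$$u\mapsto g_I(u),\qquad (u,\lambda_I)\mapsto\big(\nabla\phi(u)+J_I^\top\lambda_I,\ g_I(u)\big).$$

Regularity of the value $\alpha_I$ gives LICQ at points with active set $I$. Regularity of $(w,\alpha_I)$ makes the KKT matrix, and hence the reduced Hessian, nonsingular. The image of each hyperplane $\{\lambda_j=0\}$ under the second map is null, which gives positive active multipliers. There are finitely many sets $I$.

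*(ii)* At each point of $\mathcal X$, some direction strictly decreases the cost and all active constraints. A small positive multiple $z$ of it satisfies $Jz<\beta h$ and $\|z+c\|^2<\|c\|^2$. These inequalities persist nearby. By compactness, there is one $\tau>0$ such that each point of $\mathcal X$ admits a $z$ with

$$Jz<\beta(h-\tau\mathbf 1),\qquad\|z+c\|^2\le\|c\|^2-\tau .$$

Problem (4) is then strictly feasible and strongly convex, so $F_\tau$ is continuous on $\mathcal X$. It satisfies $c^\top F_\tau\le-\tau/2$. For each $j$, either $h_j\ge\tau/2$ or $\nabla g_j^\top F_\tau\le-\beta\tau/2$.

Since $d_1^2$ is bounded away from zero on $\mathcal X$, so is $\rho(F_\tau)$. For small $\epsilon$, there is therefore $\rho_0>0$ such that $\rho(y)\ge\rho_0$ whenever $\|y-F_\tau\|\le\epsilon$. Take $\kappa=2/\rho_0$. △

### F. Proof of Theorem V.6

*(i)* The box $[0,1]^{m+1}$ is forward invariant. The added term in (8) obeys the same estimates as $\gamma y$ in Appendix D. Hence $\mathcal S$ is invariant and the cost is nonincreasing.

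Let $\Lambda$ be the limit set of a trajectory $(u,\mu)$. It is compact and invariant, and $\dot\phi=0$ on it. Hence $\gamma=0$ and $\rho(\hat y)\le0$ on $\Lambda$, and (12) gives $\Delta^5b=0$. So $u$ is constant along trajectories in $\Lambda$.

Along such a trajectory, the projection inequality gives $\frac{d}{dt}E_u\le-\|\dot\mu\|^2$. The function $E_u$ is convex, so $\Lambda$ contains a point $(u,\mu)$ with the same $u$ at which $\mu$ minimizes $E_u$ over the box.

Minimizers over the nonnegative orthant exist by coercivity. They satisfy $\mathbf 1^\top\mu\le1$, since otherwise scaling down would lower $E_u$. Our $\mu$ is therefore also a minimizer over the orthant, so

$$\nabla E_u(\mu)\ge0,\qquad\mu^\top\nabla E_u(\mu)=0 .$$

With $\vartheta=1-\mathbf 1^\top\mu$, the equality gives $2E_u(\mu)=\vartheta$. If $u$ is not a Fritz John point, then $E_u(\mu)>0$. The inequality then gives $a_j^\top\hat y\le-\vartheta<0$ whenever $h_j=0$, including $j=0$. Thus $\rho(\hat y)>0$, a contradiction.

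At a nondegenerate local minimizer $u^\star$, the margin is nonpositive for every direction. The added term is therefore $O(\|u-u^\star\|^2)$, uniformly in $\mu$. A quadratic Lyapunov function for the linearization in Appendix D gives local exponential convergence.

*(ii)* For each nonempty $I\subseteq\{0,\dots,m\}$, let $A_I$ contain the corresponding rows of $A$. Define

$$y_I:=-A_I^\top\operatorname{adj}(A_IA_I^\top)\mathbf 1,\qquad \mathcal F_{\rm all}:=\sum_I\rho(y_I)_+\,y_I .$$

Appendix C gives the size bound. Invariance and monotonicity follow as before.

At a feasible point that is not a Fritz John point, the polyhedron $\{y:a_j^\top y\le-1\text{ whenever }h_j=0\}$ is nonempty. A minimal face of it is an affine space $\{y:A_Iy=-\mathbf 1\}$ for some $I$ with independent rows. The least-norm point of that space is a positive multiple of $y_I$. Hence $\rho(y_I)>0$ and $c^\top\mathcal F_{\rm all}<0$. By LaSalle's principle, the point is not a limit point.

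*(iii)* Let $x_1,\dots,x_k\in\mathbb R^{l-1}$ be given, and set $t=1+\max_j\|x_j\|_\infty$. Put $w_j=(x_j+t\mathbf 1,1)$ and $w_0=(t\mathbf 1,1)$. These vectors are positive, and

$$0\in\operatorname{conv}\{x_j\}\iff w_0\in\operatorname{cone}\{w_1,\dots,w_k\}.$$

Rescale $w_1,\dots,w_k$ so that the matrix $W$ with these rows has all row and column sums at most $1/2$. Consider the unloaded resistive network

$$Y=\begin{bmatrix}I&-W\\-W^\top&I\end{bmatrix},\qquad\bar y=-Y\mathbf 1 .$$

Its graph depends only on $(k,l)$. Impose $1\le|v_j|\le2$ at the first $k$ buses. Place DERs with $|p|,|q|\le1/20$ at the other $l$ buses.

We have $Y^{-1}\ge0$ and $\|Y^{-1}\|_\infty\le2$. For $u$ near $\mathcal C$ and $s=Bu$, the map $v\mapsto\mathbf 1+Y^{-1}(s/v)^*$ is a contraction of $\{\|v-\mathbf 1\|_\infty\le1/2\}$. This gives Assumption 1.

Let $Z=(I-W^\top W)^{-1}$ and $\phi(u)=(Zw_0)^\top p+\|u\|^2$. At $u=0$ we have $v=\mathbf 1$, and the gradient of $|v_j|^2$ is $(2Zw_j,0)$ for $j\le k$. All these voltages increase in the direction $p=Z^{-1}\mathbf 1$. Hence $0$ is a Fritz John point exactly when $w_0\in\operatorname{cone}\{w_j\}$. If this fails, a universally exact field is nonzero at $0$.

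Suppose instead that it holds. With line conductances $y_{ij}$, the active injection at bus $i$ is

$$\operatorname{Re}s_i=\tfrac12\sum_jy_{ij}\big(|v_i|^2-|v_j|^2+|v_i-v_j|^2\big),$$

where the sum includes the substation. Therefore $|v|^2-\mathbf 1\le2Y^{-1}\operatorname{Re}s$. Every feasible $u$ thus satisfies $(Zw_j)^\top p\ge0$ for $j=1,\dots,k$, which gives $\phi(u)\ge\|u\|^2$. So $0$ is the unique global minimizer. Invariance and monotonicity force the field to vanish there.

The input $(0,\mathbf 1,\theta)$ is computed from the $x_j$ with polynomially many arithmetic operations and sign tests. One evaluation of the network, followed by a test for zero, decides whether $0\in\operatorname{conv}\{x_j\}$. △
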